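# Half-Integrality and Bounded Denominators in Some Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linear systems for facility location are totally dual integral whenever their polyhedra are integral. We ask whether primal denominators still control dual denominators once fractions occur. For the prize-collecting problem we consider digraphs in which no vertex has both in-degree and out-degree at least two; these include all the usual bipartite instances. We show that the polytope is half-integral if and only if the system is totally dual half-integral, and that this happens precisely when two configurations of odd cycles are absent. The condition can be tested in polynomial time. We also determine the two structures that make denominators unbounded. It follows that 1/k-integrality implies total dual 1/K-integrality for some K depending only on k, although K = k is not always possible. Analogous results hold for the classical uncapacitated problem when the properties are required for every set of customers. The proofs extend Commoner's theorem on restricted totally unimodular matrices to larger denominators.

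## 1 Introduction

The uncapacitated facility location problem (UFLP) asks which facilities to open, and how to assign customers to them, so that the sum of the opening and service costs is least. Baïou and Barahona [3] determined the graphs on which its linear programming relaxation is exact. Chen, Chen, and Zang [4] showed that on the same graphs the optimal dual prices can be chosen integral. On all other graphs fractions are unavoidable. In this paper we ask how the graph governs their denominators, and how much of the agreement between primal and dual survives.

We begin with the prize-collecting problem (PCLP) of [3], in the notation of [4]. Its input is a digraph $G=(V,A)$ without loops or parallel arcs, and a profit vector $w\in\mathbb Z^{V\cup A}$. The variable $y_u$ records that a facility is opened at $u$, and $x_{uv}$ records that it serves $v$. The relaxation is

$$
\begin{aligned}
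\text{(PP)}\quad \text{Maximize}\quad & \sum_{uv\in A}w_{uv}x_{uv}+\sum_{v\in V}w_vy_v\\
\text{subject to}\quad & \sum_{u:\,uv\in A}x_{uv}+y_v\le 1 &&\forall\, v\in V, &&(1.1a)\\
& x_{uv}-y_u\le 0 &&\forall\, uv\in A, &&(1.1b)\\
& x\ge 0,\ y\ge 0. && &&(1.1c)
\end{aligned}
$$

Write $\pi(G)$ for the system (1.1a–c) and $P(G)$ for its polytope.

We need some terminology. A vector or matrix $z$ is *$1/k$-integral* if $kz$ is integral, and the least such positive integer $k$ is its *denominator*. A pointed polyhedron is $1/k$-integral if all its vertices are. A system is *totally dual $1/k$-integral* if the dual program has a $1/k$-integral optimal solution for every integral objective with finite optimum. For $k=1$ this is total dual integrality (TDI), and for $k=2$ we say *half-integral*. Following Appa and Kotnyek [2], a matrix is *$k$-regular* if each of its nonsingular square submatrices has a $1/k$-integral inverse. For systems with integral data,

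$$
k\text{-regular constraint matrix}\ \Rightarrow\ \text{totally dual }1/k\text{-integral}\ \Rightarrow\ 1/k\text{-integral polyhedron}. \tag{1.2}
$$

The first implication follows by taking basic solutions. For the second, apply the integrality criterion of Edmonds and Giles [8] to the polyhedron dilated by $k$.

Call $G$ *even* if every cycle of $G$, directed or not, has an even number of vertices that are not sinks of the cycle. Our starting point is the following result.

**Theorem 1.1** [3, 4] *The polytope $P(G)$ is integral if and only if $\pi(G)$ is TDI, and this holds if and only if $G$ is even.*

The *split graph* $\Gamma_G$ is the bipartite graph with a *row* $a_v$ and a *column* $b_v$ for each $v\in V$. Its edges are $a_vb_v$ for $v\in V$ and $a_vb_u$ for $uv\in A$. A *hub* of $G$ is a vertex whose in-degree and out-degree are both at least two. If all arcs go from facilities to customers, then $G$ has no hub, and $\Gamma_G$ is just $G$ with pendant edges attached. Orientations of graphs of maximum degree three have no hubs either.

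A cycle of a bipartite graph is *odd* if its length is $2$ modulo $4$. We use two configurations:

- An *odd theta* consists of three internally disjoint paths with the same ends, any two of which form an odd cycle.
- An *odd barbell* consists of two vertex-disjoint odd cycles joined by a path of odd length that meets them only at its ends.

**Theorem 1.2** *Let $G$ be an input digraph of the PCLP with no hub. Then the following statements are equivalent:*

*(i) $\Gamma_G$ contains no odd theta and no odd barbell;*

*(ii) $P(G)$ is half-integral;*

*(iii) $\pi(G)$ is totally dual half-integral; and*

*(iv) the constraint matrix of* (PP) *is $2$-regular.*

*Moreover, these statements can be tested in polynomial time. If they fail, then $P(G)$ has a vertex with denominator $3$ or $4$.*

Statement (iii) concerns the program

$$
\begin{aligned}
\text{(PD)}\quad \text{Minimize}\quad & \sum_{v\in V}\alpha_v\\
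\text{subject to}\quad & \alpha_v+\beta_{uv}\ge w_{uv} &&\forall\, uv\in A,\\
& \alpha_u-\sum_{v:\,uv\in A}\beta_{uv}\ge w_u &&\forall\, u\in V,\\
& \alpha\ge0,\ \beta\ge 0.
\end{aligned}
$$

If $\alpha_v$ is read as the payment made by location $v$, as in [4], then (iii) says that optimal payments can always be made in half units. Doubling gives a min-max relation in integers. Call a *double plan* an integral solution of (1.1a–c) with the right-hand side of (1.1a) raised to $2$.

**Corollary 1.3** *Let $G$ have no hub. The maximum $w$-profit of a double plan equals the minimum value of an integral solution to* (PD) *with profits $2w$, for all $w\in\mathbb Z^{V\cup A}$, if and only if $\Gamma_G$ contains no odd theta and no odd barbell.*

Two further configurations account for large denominators.

- A *chain of length $m$* consists of vertex-disjoint odd cycles $O_1,\dots,O_m$ and vertex-disjoint paths $P_1,\dots,P_{m-1}$. The path $P_t$ joins a column of $O_t$ to a row of $O_{t+1}$ and has no other vertex on the cycles. Thus an odd barbell is a chain of length two.
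- A *bundle of order $m$* consists of two vertex-disjoint trees $T$ and $T'$, and $m$ edges, each joining a column of $T$ to a row of $T'$. Every row of $T$ must have degree two in $T$, and every column of $T'$ must have degree two in $T'$. We allow $T$ to be a single column and $T'$ a single row.

**Theorem 1.4** *Let $\mathcal G$ be a class of digraphs with no hubs. Then the following statements are equivalent:*

*(i) for some $m$, no $\Gamma_G$ with $G\in\mathcal G$ contains a chain of length $m$ or a bundle of order $m$;*

*(ii) for some $k$, every $P(G)$ with $G\in\mathcal G$ is $1/k$-integral; and*

*(iii) for some $K$, every $\pi(G)$ with $G\in\mathcal G$ is totally dual $1/K$-integral.*

*Moreover, $K=K(k)$ can be chosen to depend only on $k$. One may take $K=k$ when $k$ is divisible by neither $4$ nor $6$. One cannot do so for every $k$, even when all arcs go from facilities to customers.*

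We turn to the classical UFLP. Here $G=(F\cup C,A)$ is bipartite, each arc goes from a facility in $F$ to a customer in $C$, and every customer has a neighbor. For a cost vector $c\in\mathbb Z^{F\cup A}$ the relaxation is

$$
\begin{aligned}
\text{(UP)}\quad \text{Minimize}\quad & \sum_{uv\in A}c_{uv}x_{uv}+\sum_{u\in F}c_uy_u\\
\text{subject to}\quad & \sum_{u:\,uv\in A}x_{uv}=1 &&\forall\, v\in C, &&(1.3a)\\
& y_u-x_{uv}\ge 0 &&\forall\, uv\in A, &&(1.3b)\\
& x\ge 0,\ y\ge 0. && &&(1.3c)
\end{aligned}
$$

Write $\sigma(G)$ for this system and $Q(G)$ for its polyhedron. For $S\subseteq C$, let $G_S$ be the instance in which only the customers in $S$ are present.

**Theorem 1.5** *Let $G=(F\cup C,A)$ be an input digraph of the UFLP. Then the following statements are equivalent:*

*(i) the underlying graph of $G$ contains no odd theta and no odd barbell;*

*(ii) $Q(G_S)$ is half-integral for every $S\subseteq C$; and*

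*(iii) $\sigma(G_S)$ is totally dual half-integral for every $S\subseteq C$.*

*Moreover, these statements can be tested in polynomial time. For every $k$ there is a $K$, independent of $G$, such that if all $Q(G_S)$ are $1/k$-integral, then all $\sigma(G_S)$ are totally dual $1/K$-integral.*

Let us compare these results with earlier work. Cornuéjols, Fisher, and Nemhauser [7] described the fractional vertices of the location relaxation by nonsingular $0$–$1$ systems, and we construct vertices in that way. Half-integrality is classical for $(0,\pm1)$ matrices with at most two nonzeros in every row, or in every column (see [9, Section 3]). This covers instances in which all customers, or all facilities, have degree at most two. Both cases are visible in Theorem 1.5, since each forbidden configuration has a vertex of degree three on each side.

The proofs in [4] use *restricted totally unimodular* matrices, which stay totally unimodular when any entries are replaced by zero. These are the matrices without odd cycles, studied by Commoner [5], Yannakakis [14], and Conforti and Rao [6]. Theorems 2.1 and 2.2 below give the corresponding characterizations for denominator two and for bounded denominators, for arbitrary $(0,\pm1)$ matrices. Ekbatani, Natura, and Végh [9, Section 3.2] ask for the recognition of $2$-regular matrices; Theorem 2.1 solves the restricted version of that problem. Abdi, Cornuéjols, Guenin, and Tunçel [1] study the different requirement that dual denominators be powers of two, of any size.

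At the end of Section 2 we show that the structural characterizations fail if hubs are allowed, or if only $S=C$ is considered. We do not know whether (ii) implies (iii) in those settings.

## 2 Proofs

A *signed graph* $\Gamma$ is a bipartite multigraph whose vertex classes are called *rows* and *columns*, with a sign $s(e)=\pm1$ on each edge. Its matrix $B(\Gamma)$ has as $(i,j)$ entry the sum of the signs of the edges joining row $i$ to column $j$. We write $\det\Gamma$ for the determinant, and call $\Gamma$ *nonsingular* if $B(\Gamma)$ is square and nonsingular.

Let $\delta(\Gamma)$ be the least common multiple of the denominators of $B(\Gamma')^{-1}$ over all nonsingular subgraphs $\Gamma'$, induced or not. Every $(0,\pm1)$ matrix is $B(\Gamma)$ for a simple signed graph $\Gamma$. The matrix stays $k$-regular whenever entries are replaced by zero exactly when $\delta(\Gamma)$ divides $k$.

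For a path or cycle $O$ with $2t$ or $2t+1$ edges, put
$$\rho(O)=(-1)^t\prod_{e\in O}s(e).$$
As in [14], a cycle is *odd* if $\rho(O)=-1$. A cycle has determinant $\pm2$ if it is odd and $0$ otherwise. Multiplying a row or column by $-1$ does not change which cycles are odd. The configurations of Section 1 are defined for signed graphs in the same words, and unsigned graphs are regarded as having all signs $+1$.

We shall prove the following two theorems.

**Theorem 2.1** *A signed graph $\Gamma$ has $\delta(\Gamma)\le2$ if and only if it contains no odd theta and no odd barbell. This can be tested in polynomial time.*

**Theorem 2.2** *There is a function $f$ with the following property for all $m\ge2$. If a signed graph $\Gamma$ contains no chain of length $m$ and no bundle of order $m$, then $\delta(\Gamma)$ divides $f(2m)!$. Conversely, if $\Gamma$ contains a chain of length $m$ or a bundle of order $4m^2$, then $\delta(\Gamma)\ge m$.*

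Two reductions will be useful.

(R1) Delete a vertex of degree one together with its neighbor.

(R2) Replace a path $P$ of length three, whose inner vertices have degree two, by an edge of sign $\rho(P)$.

Each is a Schur complement on an entry $\pm1$. For a nonsingular graph, each therefore preserves $|\det|$ and the denominator of the inverse. By (R1), only subgraphs of minimum degree at least two matter in the definition of $\delta$. Such a subgraph contains all or none of the edges of $P$, so (R2) preserves $\delta$. It also preserves odd cycles and the parity of path lengths.

**Lemma 2.3** *Let all signs of $\Gamma$ be $+1$. Suppose that $\Gamma$ contains (a) an odd theta, (b) a chain of length $m$, or (c) a bundle of order $4m^2$ with $m\ge2$. Then $\Gamma$ has a nonsingular subgraph $\Gamma'$ of minimum degree at least two such that the solution of $B(\Gamma')y=\mathbf 1$ has all entries in $(0,1)$. Its denominator is $3$ in case (a), $2^m$ in case (b), and at least $m$ in case (c).*

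**Proof.** In each case we give a subgraph with equally many rows and columns, and show that its system has a unique solution. A row of degree two forces values $\theta$ and $1-\theta$ on its neighbors.

(a) Take the theta itself. Its three path lengths have pairwise sums $2$ modulo $4$, so they are all $1$ or all $3$ modulo $4$. The ends are thus a column $j$ and a row. The equation of that row becomes $3y_j=1$ or $3(1-y_j)=1$.

(b) Take the chain itself. All columns of $O_1$ get the value $1/2$. Suppose the columns of $O_t$ have values in $(0,1)$ with denominator $2^t$. Then so does the last column of $P_t$; call its value $\theta$. The row at which $P_t$ ends has two neighbors on $O_{t+1}$, and their values are equal because this cycle is odd. Both are therefore $(1-\theta)/2$. So the columns of $O_{t+1}$ have values in $(0,1)$ with denominator $2^{t+1}$.

(c) Divide the columns of $T$ into two classes, so that distances within a class are multiples of four. Divide the rows of $T'$ likewise. At least $m^2$ bundle edges join one fixed class of columns to one fixed class of rows. Call the rows of this class red, and the other rows of $T'$ blue. Root $T'$ at a row, and regard each selected edge as a *leaf* hanging from its row.

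For a row $i$ of $T'$, let $\lambda(i)$ be the largest number of leaves in a union of downward paths from $i$ to leaves that branches only at red rows. Define $\mu(i)$ in the same way for blue rows, and put $\lambda=\mu=1$ at a leaf. At a red row, $\lambda$ is the sum and $\mu$ the maximum of the corresponding numbers at the next rows and leaves below. At a blue row the roles are exchanged. By induction, $\lambda(i)\mu(i)$ is at least the number of leaves below $i$.

Hence some such union has $q\ge m$ leaves and branches at rows of one color only. Discard the part above its first branching row $i_0$. Add the smallest subtree of $T$ containing the ends of the $q$ edges, and call the result $\Gamma'$. It has minimum degree at least two. Its part in $T$ has one more column than rows, and its part in $T'$ has one more row than columns.

The equations in $T$ give the $q$ ends a common value $\theta$. Put $\tau=\theta$ if the branching color is red, and $\tau=1-\theta$ otherwise. Consider a row $i$ with $n_i$ leaves below it. Working upward, we find that its downward edges contribute $n_i\tau$ if $i$ has the branching color, and $1-n_i\tau$ otherwise. The equation at $i_0$ is thus $q\tau=1$. Since $0<n_i<q$ below $i_0$, all values lie in $(0,1)$, and the denominator is $q$. ∎

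**Lemma 2.4** *Let $t\in\{1,2\}$ and $|\det\Gamma|>t$. If $t=2$, assume also that no spanning subgraph has determinant $\pm3$. Then $\Gamma$ has a perfect matching $M$ and $t$ vertex-disjoint odd $M$-alternating cycles.*

**Proof.** Take a minimal spanning subgraph whose determinant has absolute value $d>t$. Expansion at a vertex of degree at least two writes $d$ as a sum of integers, one for each incident edge. By minimality, every proper subsum has absolute value at most $t$. So every term lies in $[d-t,t]$. It follows that $d=2t$ and that there are exactly two terms. The components of the subgraph are therefore paths with perfect matchings and odd cycles. Since $d>t$, at least $t$ of them are cycles. ∎

For a perfect matching $M$ of $\Gamma$, let $D(\Gamma,M)$ be the digraph whose *nodes* are the edges of $M$. Every other edge gives an arc from the node containing its column to the node containing its row. Call $\Gamma$ *elementary* if this digraph is strongly connected. Given a perfect matching, this is equivalent to requiring that each nonempty proper set of columns have more neighbors than elements, and also to the same condition on rows. So it does not depend on $M$. In general, the strong components of $D(\Gamma,M)$ induce elementary subgraphs, which we call *blocks*. They put $B(\Gamma)$ in block triangular form; see [12, Chapter 4].

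**Proof of Theorem 2.1.** For necessity, reverse (R2) to replace each negative edge by a path of three positive edges, and apply Lemma 2.3.

For sufficiency, let $\Gamma$ be a counterexample with the fewest edges and no isolated vertices. Then

(1) $\Gamma$ is nonsingular, its inverse matrix is not half-integral, and every proper subgraph has $\delta\le2$. Neither (R1) nor (R2) applies to $\Gamma$.

Put $B=B(\Gamma)$ and $X=B^{-1}$, and let $n$ be their order. An integral matrix with a half-integral inverse has determinant $\pm2^a$ for some $a\ge0$. This applies to every proper nonsingular subgraph of $\Gamma$. We distinguish two cases.

**Case 1.** $|\det B|$ is a power of two.

Take a perfect matching $M$. By the block triangular form, each entry of $X$ is a sum of terms indexed by directed paths of blocks in $D(\Gamma,M)$. The denominator of a term divides the product of the determinants of the blocks on its path. By (1), one such product has absolute value at least four. So either one block has $|\det|\ge4$, or two blocks have $|\det|\ge2$ and one is reachable from the other.

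By Lemma 2.4, we can change $M$ inside these blocks to obtain two disjoint odd alternating cycles. The blocks remain strongly connected, so one cycle is reachable from the other. A shortest directed path between them gives a path of $\Gamma$ from a column of the first cycle to a row of the second. This is an odd barbell, a contradiction.

**Case 2.** An odd prime $p$ divides $\det B$.

Each cofactor of $B$ is zero or $\pm2^a$, so it vanishes modulo $p$ only if it is zero. The adjugate has rank at most one modulo $p$, so its nonzero positions form a rectangle. As it has no zero row or column, we obtain

(2) every cofactor of $B$ is nonzero modulo $p$.

Next we show that

(3) $p=3$, the matrix $Y=3X$ is integral, $\Gamma$ is cubic, and $Y_{ji}=s(e)$ for each edge $e=ij$.

Fix a row $i$. Write column $i$ of $X$ as $g/d$, where $g$ is integral with coprime entries and $d>0$. Then $d=(Bg)_i$ is an integer, and $p$ divides $d$ by (2). Give each edge $e=ij$ at $i$ the *value* $s(e)g_j$. These values sum to $d$.

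Suppose we keep only a proper subset of the edges at $i$, with total value $d'\ne0$. The kernel of the other rows is spanned by $g$. So the resulting subgraph is nonsingular, and $g/d'$ is a column of its inverse. Hence $|d'|\le2$ by (1). Since $i$ has degree at least two, each value lies in $[d-2,2]$. Thus $d\le4$, so $d=p=3$, and the values at $i$ are $1,1,1$ or $1,2$.

The value of $e=ij$ is therefore $s(e)Y_{ji}$. By transposition, the same two possibilities hold at each column. Suppose an edge has value $2$. Both its ends have degree two, and it has no parallel edge, since such an edge would have value $\pm2$. Then (R2) applies, contrary to (1). So all values are $1$, which proves (3).

Modulo $3$, the matrix $B$ has rank $n-1$ and $BY=0$. Thus $Y$ has rank one modulo $3$, and by (2) none of its entries is divisible by $3$. After multiplying rows and columns by $-1$, we may assume that every entry of $Y$ is $1$ modulo $3$. All signs are then $+1$, by (3).

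Each column $g$ of $Y$, indexed by a row $i$, has an entry $1$. For every column $j$ of $\Gamma$, the graph $\Gamma-i-j$ is nonsingular by (2) and has a half-integral inverse. Solving the equations of its rows shows that $g/g_j$ is half-integral. So $|g_j|\le2$, and all entries of $Y$ are $1$ or $-2$.

Put $N_i=\{j:Y_{ji}=-2\}$. The identities $BY=YB=3I$ give the following two statements.

(4) No edge joins $i$ to $N_i$, and exactly one edge joins each other row to $N_i$.

(5) If the edges at a column $a$ lead to rows $i_1,i_2,i_3$, then $N_{i_1},N_{i_2},N_{i_3}$ partition the columns other than $a$.

These are the identities that Padberg [13] found for minimal imperfect graphs. Counting edges shows that every $N_i$ has size $r=(n-1)/3$, and that each column lies in $r$ of these sets.

If $r=0$, then $\Gamma$ consists of three parallel positive edges, which form an odd theta. So $r\ge1$. Each column then lies in some $N_i$, and $\Gamma$ is simple by (4).

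If $r=1$, then $\Gamma$ is the cube. Two antipodal vertices are joined by three internally disjoint paths of length three, again an odd theta.

Suppose $r=2$. The sets $N_i$ are the edges of a multigraph on the seven columns in which every degree is two. Its incidence matrix $N$ is nonsingular, because (4) says $BN=J-I$, where $J$ is the all-ones matrix. So all its cycles have odd length, and it is a single cycle of length seven. Label this cycle by $\mathbb Z_7$. By (4), the neighborhoods of the rows are the sets $\{j,j+2,j+4\}$. After multiplying the labels by $4$, the rows are $h_j$, $j\in\mathbb Z_7$, with neighborhoods $\{j,j+1,j+2\}$. The paths
$$(1,h_0),\qquad(1,h_1,3,h_2,2,h_0),\qquad(1,h_6,6,h_5,0,h_0)$$
form an odd theta.

Hence $r\ge3$. We claim that

(6) if $a\in N_h$ has neighbors $i_1,i_2,i_3$, then only one of $N_{i_1},N_{i_2},N_{i_3}$ meets $N_h$.

Suppose instead that $j_1\in N_{i_1}\cap N_h$ and $j_2\in N_{i_2}\cap N_h$. Note that $h\notin\{i_1,i_2,i_3\}$ by (4). Write $g^i=\mathbf 1-3\chi(N_i)$ for the columns of $Y$, where $\chi$ denotes the incidence vector. The kernel of the rows other than $i_1,i_2,h$ has basis $g^{i_1},g^{i_2},g^h$. These vectors take the values $(-2,1,-2)$ at $j_1$ and $(1,-2,-2)$ at $j_2$. So the vectors of this kernel that vanish at $j_1$ and $j_2$ are the multiples of
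$$z=\tfrac13\bigl(2g^{i_1}+2g^{i_2}-g^h\bigr)=\mathbf 1-2\chi(N_{i_1})-2\chi(N_{i_2})+\chi(N_h).$$

Let $b$ be the neighbor of $i_1$ in $N_{i_3}$. Then $b\ne a$, so $b\notin N_h$ by (4). Hence $z_a=2$ and $z_b=1$. Delete the rows $i_2,h$ and the columns $j_1,j_2$, and keep at $i_1$ only the edges to $a$ and $b$. The new row $i_1$ takes the value $3$ on $z$. So this proper subgraph is nonsingular, and a column of its inverse is the restriction of $z/3$. That column has the entry $1/3$, contrary to (1). This proves (6).

Fix $h$. Every other row is adjacent to exactly one $a\in N_h$. By (5) and (6), the sets belonging to the three neighbors of $a$ intersect $N_h$ in $N_h-\{a\}$, $\emptyset$, and $\emptyset$. So exactly $r$ other sets $N_i$ meet $N_h$. Since $r\ge3$, any two of them also meet each other.

The relation $N_i\cap N_h\ne\emptyset$ is therefore an equivalence relation on the rows, with all classes of size $r+1$. Then $r+1$ divides $n=3r+1$, and so divides $2$. This contradiction completes the proof of sufficiency.

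For the algorithm we use a theorem of Liu and Yoo [10]. For a fixed number of terminal pairs in an undirected graph and a fixed modulus, one can decide in polynomial time whether the pairs can be joined by vertex-disjoint paths whose lengths have prescribed residues.

Replace each positive edge of $\Gamma$ by a path of five positive edges, and each negative edge by a path of seven. This preserves odd thetas and odd barbells. Enumerate the two vertices of degree three of a possible configuration and their six neighbors in it, and delete the two vertices. What remains is a constant number of problems with three terminal pairs and modulus four. ∎

The main step toward Theorem 2.2 is a bound on the determinant of an elementary graph.

**Lemma 2.5** *For every $m\ge2$ there is an integer $f(m)$ such that every elementary signed graph $\Gamma$ with no chain of length $m$ and no bundle of order $m$ satisfies $|\det\Gamma|\le f(m)$.*

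**Proof.** Put $L=4m^3$, $\theta_0=m$, and
$$\theta_t=m\,2^{m^3}\bigl(2^{m^2}\theta_{t-1}\bigr)^m\qquad(1\le t\le L).$$
Let $f(m)=\theta_L$. We assume that $\Gamma$ has no bundle of order $m$ and that $|\det\Gamma|>\theta_L$, and we construct a chain.

Fix a perfect matching $M$ and put $D=D(\Gamma,M)$. Take an out-tree of $D$ together with the matching edges of its nodes, and omit the row of its root. This gives a tree of $\Gamma$ in which every row has degree two. An in-tree similarly gives a tree in which every column has degree two. Hence

(1) fewer than $m$ arcs go from an out-tree of $D$ to a disjoint in-tree.

Every node is the root of a spanning in-tree and of a spanning out-tree. So for any vertex $z$, the graph $\Gamma-z$ has a spanning tree that forms a bundle with $z$ and the edges at $z$. Thus

(2) for each vertex $z$, the graph $\Gamma-z$ is connected and $z$ has degree less than $m$.

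Take a depth-first search tree of $D$. For a node $v$, let $U_v$ be the set of vertices of $\Gamma$ lying in $v$ or in its descendants. We claim that

(3) fewer than $m^2$ edges have exactly one end in $U_v$.

We may assume that $v$ is not the root. Let $W$ be the set of nodes discovered before $v$. Every arc leaving the subtree of $v$ ends in $W$. When $v$ is discovered, each node of $W$ is an ancestor of $v$ or is finished, and finished nodes have all their out-neighbors in $W$. A directed path from a finished node to the root therefore stays in $W$ until it meets an ancestor of $v$. So $W$ is spanned by an in-tree rooted at the parent of $v$. By (1), at most $m-1$ arcs leave the subtree of $v$.

Each node of this subtree reaches, within the subtree, the tail of a leaving arc. So its nodes can be partitioned into at most $m-1$ in-trees. The remaining nodes are spanned by an out-tree. By (1), at most $(m-1)^2$ arcs enter the subtree, and (3) follows.

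A *boundary vertex* of a vertex set $U$ is a vertex of $U$ with a neighbor outside $U$. Let $\Delta(U)$ be the largest of $1$ and the numbers $|\det\Gamma[U-Z]|$, where $Z$ ranges over the sets of boundary vertices for which the matrix is square. Then

(4) if $U'$ and $U''$ are disjoint and joined by at most $q$ edges, then $\Delta(U'\cup U'')\le2^q\Delta(U')\Delta(U'')$.

Indeed, group the perfect matchings in a determinant expansion by the set of joining edges they use. Up to sign, each group contributes the product of a determinant in $U'$ and one in $U''$, with only boundary vertices deleted.

By (2), a node $v$ has fewer than $m$ children, and its own two vertices have $\Delta\le m$. Let $v'$ be a child with the largest $\Delta(U_{v'})$. Then (3) and (4) give
$$\Delta(U_v)\le m\,2^{m^3}\Delta(U_{v'})^m.$$
Descend from the root to a leaf $v_0$, always choosing such a child. We have $\Delta(U_{v_0})\le\theta_0$. For $t=1,\dots,L$, let $v_t$ be the nearest ancestor of $v_{t-1}$ with $\Delta(U_{v_t})>2^{m^2}\theta_{t-1}$. The displayed inequality gives $\Delta(U_{v_t})\le\theta_t$ by induction. The root has $\Delta>\theta_L$, so all the nodes $v_t$ exist and differ from the root.

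Define
$$S_0=U_{v_0},\qquad S_t=U_{v_t}-U_{v_{t-1}}\quad(1\le t\le L),\qquad S_{L+1}=V(\Gamma)-U_{v_L}.$$
Any union of consecutive sets $S_t$ corresponds to a subtree of the search tree, and so induces a connected subgraph. By (3) and (4), $\Delta(S_t)\ge2$ for $1\le t\le L$. Write $S_{<t}$ and $S_{>t}$ for the unions of the sets before and after $S_t$. We next show that

(5) for $1\le t\le L$, there are an odd cycle $O_t$ in $S_t$ and two disjoint paths from $O_t$, one to $S_{<t}$ and one to $S_{>t}$, with all inner vertices in $S_t-V(O_t)$. One path starts at a row and the other at a column.

By Lemma 2.4, for some set $Z$ of boundary vertices the graph $\Gamma[S_t-Z]$ has a perfect matching $M'$ and an odd $M'$-alternating cycle $O_t$. Let $R$ consist of the vertices in the nodes reachable from $O_t$ in $D(\Gamma[S_t-Z],M')$. It has equally many rows and columns. Since $\Gamma$ is elementary, some column of $R$ has a neighbor outside $R$. This neighbor is outside $S_t$, or it lies in $Z$ and itself has a neighbor outside $S_t$. So some path leads from a column of $O_t$ out of $S_t$ without meeting $O_t$ again. By symmetry, there is also such a path from a row of $O_t$.

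Contract $S_{<t}$ and $S_{>t}$ to vertices $\ell$ and $\ell'$. By (2), no vertex of $S_t$ separates $V(O_t)$ from $\{\ell,\ell'\}$. Neither does $\ell$ or $\ell'$, because $S_t\cup S_{t+1}$ and $S_{t-1}\cup S_t$ are connected. Menger's theorem gives two disjoint paths from $V(O_t)$ to $\{\ell,\ell'\}$, each meeting $O_t$ only at its first vertex.

If both start in the same vertex class, take the path found above that starts in the other class. Follow it until it first meets one of the two paths, and use it to replace the initial part of that path. This proves (5).

Let the two paths in (5) end in $S_{a(t)}$ and $S_{b(t)}$, where $a(t)<t<b(t)$. Fix an index $i$. Each $t$ with $a(t)\le i<t$ supplies an edge from $S_t$ to $U_{v_i}$. By (3), there are at most $m^2-1$ such $t$. Likewise, at most $m^2-1$ indices $t$ satisfy $t<i\le b(t)$. So $i$ lies in fewer than $2m^2$ of the intervals $[a(t),b(t)]$. These intervals can therefore be partitioned into fewer than $2m^2$ families of pairwise disjoint intervals. Since $L=4m^3$, one family has at least $2m$ members.

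For consecutive members $t<t'$ of this family, join the path end in $S_{b(t)}$ to the path end in $S_{a(t')}$ within the connected set $S_{b(t)}\cup\dots\cup S_{a(t')}$. All these indices lie strictly between $t$ and $t'$. We obtain $2m$ disjoint odd cycles linked in series by disjoint paths. Each cycle has its entry and its exit in different vertex classes, and at least $m$ of them have their entries in the same class. Keep these, and replace each other cycle by one of its two paths from entry to exit. The result contains a chain of length $m$. ∎

**Proof of Theorem 2.2.** Let $B$ be the matrix of a nonsingular subgraph $\Gamma'$, and let $M$ be a perfect matching of $\Gamma'$. Consider an entry $(B^{-1})_{ji}$. Let $u$ and $v$ be the nodes of $D(\Gamma',M)$ containing row $i$ and column $j$, respectively. If $v$ is not reachable from $u$, the entry is zero.

Otherwise, let $\Gamma''$ be the subgraph of $\Gamma'$ induced by the nodes lying on directed walks from $u$ to $v$. Its matrix is a diagonal block in a block triangular form of $B$. So the denominator of the entry divides $\det\Gamma''\ne0$.

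Adding a new edge $e=ij$ of either sign makes $\Gamma''$ elementary. A chain of length $2m$ in $\Gamma''+e$ would contain a chain of length $m$ avoiding $e$. A bundle of order $2m$ would likewise contain one of order $m$ avoiding $e$. To see this when $e$ lies in $T$, delete the row of $e$ and keep the component of $T$ that carries more bundle edges. The case of $T'$ is symmetric, and the remaining case is immediate.

Hence Lemma 2.5 gives $|\det(\Gamma''+e)|\le f(2m)$ for both signs of $e$. The average of these two determinants is $\det\Gamma''$. So every entry of $B^{-1}$ has denominator at most $f(2m)$, and $\delta(\Gamma)$ divides $f(2m)!$.

For the converse, replace each negative edge by a path of three positive edges. This preserves $\delta$, chains, and bundles. Now apply Lemma 2.3. ∎

We can now return to facility location.

**Proof of Theorem 1.2.** The signed graph of the constraint matrix of (1.1a–b) arises from $\Gamma_G$ by replacing each edge $b_ua_v$, for $uv\in A$, by a path with signs $-1,+1,+1$. By (R2),

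(1) the constraint matrix of (PP) is $\delta(\Gamma_G)$-regular.

In the other direction,

(2) if $\Gamma'\subseteq\Gamma_G$ and $y$ are given by Lemma 2.3, then $P(G)$ has a vertex with the same denominator as $y$.

Since no vertex $v$ is a hub, one of $a_v,b_v$ has degree at most two in $\Gamma_G$. As $\Gamma'$ has minimum degree at least two, it contains the edge $a_vb_v$ whenever it contains both ends. Extend $y$ by zeros. Put $x_{uv}=y_u$ if $b_ua_v$ is an edge of $\Gamma'$, and $x_{uv}=0$ otherwise.

Then (1.1a) holds with equality when $a_v\in\Gamma'$, and reduces to $y_v\le1$ otherwise. So $(x,y)\in P(G)$. The equations just used to define this point, together with the tight constraints (1.1a), determine it uniquely. It is therefore a vertex, and (2) holds.

Theorem 2.1 and (1) give (i) ⇒ (iv), and (1.2) gives (iv) ⇒ (iii) ⇒ (ii). If (i) fails, then Lemma 2.3 and (2) produce a vertex with denominator $3$ or $4$. The algorithm is that of Theorem 2.1. ∎

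Corollary 1.3 follows, because twice the optimum of (PP) lies between the two quantities in its statement. They are equal for all $w$ if (ii) and (iii) hold, and their equality for all $w$ implies (iii).

**Proof of Theorem 1.4.** We use (1) and (2) from the preceding proof. Theorem 2.2, (1), and (1.2) give (i) ⇒ (iii) ⇒ (ii).

Suppose that $P(G)$ is $1/k$-integral, and put $m=4(k+1)^2$. By Lemma 2.3 and (2), $\Gamma_G$ has no chain of length $m$ and no bundle of order $m$. This proves (ii) ⇒ (i), and shows that $K=f(2m)!$ is valid.

If $k$ is odd, then $\Gamma_G$ has no odd cycle, since an odd cycle is a chain of length one and gives a vertex with denominator $2$. Then $\delta(\Gamma_G)=1$ by Lemma 2.4. If $k$ is even but divisible by neither $3$ nor $4$, then the statements of Theorem 1.2 hold. In both cases we may take $K=k$.

It remains to give an example in which $K=k$ fails. A *link* from a column $u$ to a new column $u'$ consists of a new cycle of length six through $u$, and an edge from $u'$ to one of the two neighbors of $u$ on this cycle. The equations of its rows, with right-hand sides $1$, force $y_{u'}=1-2y_u$. Let $\Gamma_0$ consist of a column $j$ and a row $i$, joined by an edge and by two otherwise disjoint *legs*. Each leg consists of two links in series, starting at $j$, followed by an edge to $i$.

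Eliminating along the legs turns the equation at $i$ into
$$y_j+2(4y_j-1)=1.$$
The elimination uses only pivots $\pm1$. So $|\det\Gamma_0|=9$, and the $(j,i)$ entry of the inverse is $1/9$. However, the solution of $B(\Gamma_0)y=\mathbf 1$ has all entries in $\{1/3,2/3\}$.

No proper nonsingular subgraph of $\Gamma_0$ has determinant divisible by $9$. Indeed, each of its blocks is an edge or is $2$-connected. A block avoiding $i$ is an edge or a six-cycle. A $2$-connected block containing $i$ consists of at least two of the three connections from $j$ to $i$, with one or both routes through each link used. Its determinant is, up to sign, a sum with a term $1$ for the edge and a term $1$, $2$, or $4$ for each leg present. This sum is $9$ only for $\Gamma_0$ itself.

Let $G$ be $\Gamma_0$ with its edges directed from columns (facilities) to rows (customers). Let $z^*$ be the vertex of $P(G)$ obtained from $\Gamma_0$ as in (2); its denominator is $3$. Every vertex of $P(G)$ is determined by a nonsingular submatrix of the constraint matrix. The submatrix corresponding to $\Gamma_0$ determines $z^*$. Every other one is reduced by (R1) and (R2) to a proper subgraph of $\Gamma_0$. So the least common denominator $k$ of the vertices of $P(G)$ is not divisible by $9$.

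The inequalities tight at $z^*$ are (1.1a) for the customers, all of (1.1b), and $-y_v\le0$ for the customers. Their matrix $W$ is square and nonsingular, and $W^{-1}$ has an entry $1/9$ in the column belonging to (1.1a) for $i$. Add a large integer multiple of $\mathbf 1$ to the row of $W^{-1}$ containing this entry, obtaining a positive row vector $\eta$. Then $w=\eta W$ is integral and is maximized at $z^*$. By complementary slackness, $\eta$ gives the unique optimal dual solution, and its entry $\alpha_i$ has denominator $9$. Hence $\pi(G)$ is not totally dual $1/k$-integral. ∎

**Proof of Theorem 1.5.** Regard $G$ as a signed graph with the customers as rows, the facilities as columns, and all signs $+1$. Reduction (R2) turns the graph of the constraint matrix of (1.3a–b) into $G$. So the constraint matrix of every $\sigma(G_S)$ is $\delta(G)$-regular.

Conversely, let $\Gamma'\subseteq G$ and $y$ be given by Lemma 2.3, and let $S$ be the set of rows of $\Gamma'$. Extend $y$ by zeros. Put $x_{uv}=y_u$ on the edges of $\Gamma'$, and $x_{uv}=0$ on the other arcs of $G_S$. This is a vertex of $Q(G_S)$ with the same denominator as $y$.

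The equivalence and the algorithm now follow from Theorem 2.1 and (1.2). If all $Q(G_S)$ are $1/k$-integral, then $G$ has no chain of length $m=4(k+1)^2$ and no bundle of order $m$. Theorem 2.2 gives the last assertion, with $K=f(2m)!$. ∎

We close with two remarks on the hypotheses.

**Hubs.** Let $G$ be a star with $q$ leaves, with each edge replaced by two opposite arcs. It is even, so $P(G)$ is integral. Yet its constraint matrix is square, and by (R2) its determinant is $\pm(q-1)$. For $q=4$, statement (ii) of Theorem 1.2 therefore holds, while (iv) and hence (i) fail.

This example also bears on the proof of Theorem 1.1. The version of [4] available to us asserts that the constraint matrix of every even digraph is totally unimodular. This can fail at a hub $v$, because a cycle of $\Gamma_G$ may contain $a_v$ and $b_v$ without the edge between them.

The TDI conclusion is nevertheless correct, by an argument in the manner of Lovász [11]. The polytope $P(G)$ is full-dimensional. If it is integral, then every inequality of $\pi(G)$ has slack $0$ or $1$ at every vertex. Given an integral $w\ne0$, choose an inequality $a^Tz\le b$ that is tight on the optimal face, and replace $w$ by $w-a$. The gap between the optimum and the value of each vertex falls by the slack at that vertex and stays nonnegative, and the optimum falls by $b$. Induction on the sum of the gaps gives an integral optimal dual solution.

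**Sets of customers.** Take any instance of the UFLP. For each pair of facilities, add a customer adjacent to just these two, and call the result $G$. Then $y_u+y_{u'}\ge1$ on $Q(G)$ for all $u\ne u'$. Consider a vertex $(x,y)$. A customer $v$ with all $x_{uv}\in\{0,y_u\}$ uses at most two facilities. Every other customer has exactly one variable $x_{uv}$ strictly between its bounds, which absorbs any small change in $y$. So the positive entries of $y$ are determined by equations of the forms $y_u=1$ and $y_u+y_{u'}=1$, and $(x,y)$ is half-integral. Thus $Q(G)$ is half-integral whatever subgraphs the original instance contains, and the quantifier over $S$ in Theorem 1.5 cannot be omitted.
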